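# A g-null theorem for non-terminal outcomes truncated by death, with application to repeated antibiotic usage

Claude

*Autonomous unpublished manuscript*

## Abstract

An antibiotic that prevents death can appear to cause resistant infections, because it keeps patients at risk. We determine when data exclude this explanation if treatment is given repeatedly and may affect both survival and time-varying covariates. The null hypothesis is that, for every patient, any two treatment sequences produce the same non-terminal outcome for as long as it is defined under both. For finitely many treatment decisions, under consistency, sequential exchangeability and positivity, we find all testable implications of this hypothesis. They are given by a backward recursion, and they require no assumption on the death mechanism. The characterization also covers an order-preservation assumption lasting until the next decision. Without order preservation, the recursion further yields the sharp lower bound on the proportion of affected patients, and the sharp identified set of a structural nested failure time model with arbitrarily informative death. In discrete time, one sensitivity parameter connects the result to the classical g-null theorem. When treatment probabilities are known and bounded away from zero, we give a finite-sample valid test that is consistent against every refutable distribution.

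## 1 Introduction

Choosing an antibiotic means weighing the present infection against future resistance. A broad-spectrum drug may save a patient and also select for resistant bacteria. These two consequences are hard to separate, since only a living patient can acquire a new infection. Resistant infection and death are semi-competing risks, and a drug with no effect on resistance can change the number of resistant infections.

Principal stratification addresses this by comparing treatments among patients whose outcome is defined under both (Robins, 1986; Frangakis and Rubin, 2002; Comment et al., 2019; Nevo and Gorfine, 2022). Zehavi et al. (2025) observed that only death *before* infection leaves the outcome undefined. They introduced the infected-or-survivors (ios) stratum and the feasible-infection causal effect (FICE) within it. Their bounds did not exclude a null effect, whereas their frailty model did. They named repeated or time-varying antibiotic use as the first problem for future work.

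We study the basic question in that setting: which data can be explained by effects on survival alone? In the absence of death, the testable content of "no effect of a time-varying treatment" is given by the g-null theorem of Robins (1986), which underlies g-estimation. To our knowledge, no counterpart is available when death is arbitrarily informative.

Theorem 1 is such a counterpart, for any finite number of sequentially exchangeable decisions. Covariates may be continuous and affected by treatment, and the outcome may be a general process in continuous time. Either a backward recursion produces a violated inequality, or there is a population with no affected patient that reproduces the entire observed distribution. The answer differs from the classical one in an important respect. It cannot be obtained from the distributions of infection and death under all static and dynamic regimes.

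Section 2 describes the motivating problem. Section 3 states the hypothesis and reviews earlier work. Section 4 contains the theorem and its consequences for effect sizes and sensitivity analysis. Section 5 gives a test, Section 6 an illustration, and Section 7 the limitations. Proofs are in the Appendix.

## 2 Motivating problem

Zehavi et al. (2025) compared amoxicillin-clavulanate (Access) with cefuroxime (Watch) in 4,143 matched pairs. Within a year, there were 288 resistant infections and 746 infection-free deaths under Access, against 413 and 616 under Watch. Under their ios order-preservation assumption (ios-ORP), the one-year FICE was bounded by $[-8.3\%,2.2\%]$. Their frailty model with uncorrelated frailties gave $1.5\%$, with 95% confidence interval $(0.2\%,2.9\%)$.

That analysis concerns the first prescription. In practice, a physician reassesses the patient and prescribes again, using clinical information that earlier prescriptions have influenced. With $K$ binary decisions, there are $2^K$ potential death times, and each pair of treatment sequences has its own ios stratum. An explanation by selective survival must account for all of these comparisons with a single population.

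## 3 Setup and causal hypotheses

### 3.1 Notations

Patients are independent and identically distributed, with no interference. A patient's *record* is
$$O=(L_1,A_1,\dots,L_K,A_K,L_{K+1}).$$
Here $A_k=0$ denotes Access and $A_k=1$ Watch. The variable $L_1$ contains the baseline covariates, and $L_{k+1}$ contains everything recorded after decision $k$ and before the next one, including infection and death. Each $L_k$ takes values in a standard Borel space. After death, the remaining $L_k$ are constant and the remaining $A_k$ are fair coins. Write $H_k=(L_1,A_1,\dots,L_k)$, so $H_{K+1}=O$. Let $O(\bar a)$ be the potential record under $\bar a\in\{0,1\}^K$.

**Assumption 1.**

1. Consistency: $O=O(\bar A)$, and $L_k(\bar a)$ depends on $\bar a$ only through $a_1,\dots,a_{k-1}$.
2. Sequential exchangeability: $A_k\perp O(\bar a)\mid H_k$ whenever the earlier treatments agree with $\bar a$.
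3. Positivity: $0<\Pr(A_k=1\mid H_k)<1$ almost surely.

The law $P_{\bar a}$ of $O(\bar a)$ is then given by the g-formula. Let $\Pi=\prod_k\Pr(A_k\mid H_k)$ be the product of the conditional probabilities of the treatments received. For a set $C$ of records, put
$$\nu(C)=\sum_{\bar a}P_{\bar a}(C)=E\big[1\{O\in C\}/\Pi\big].$$
The measure $\nu$ and the observed law have the same null sets.

A record measurably determines an outcome path $Y=(Y(t))_{t\ge0}$ and a truncation time $\zeta\in[0,\infty]$. The path is right-continuous with left limits and takes values in a Polish space. Only its values at times $t<\zeta$ are meaningful.

For resistant infection within a year, let $T_1$ and $T_2$ be the infection and death times, with $T_1=\infty$ if there is no infection within the year. Take $Y(t)=1\{T_1\le t\}$. Set $\zeta=T_2$ after an infection-free death within the year, and $\zeta=\infty$ otherwise. For $r\le1$, the event $\{\zeta>r\}$ is then "infected or surviving at $r$". For recurrent infections or a longitudinal marker, $\zeta$ is the death time.

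### 3.2 Existing approaches

Without truncation, the g-null theorem states that the outcome has the same law under every regime if and only if $A_k\perp Y\mid H_k$ for all $k$ (Robins, 1986).

For one decision and an outcome that is either fully observed or missing, the relevant restriction is the integrated-envelope inequality (Manski, 2003; Kitagawa, 2021), a relative of the instrumental inequality of Pearl (1995). Wang et al. (2017) gave a sharp test for a single ordinal treatment and a binary outcome under monotone survival. Baklicharov et al. (2025) stated the single-decision version of our hypothesis, and gave tests that are valid under further conditions.

For sequential treatments, Park et al. (2025) identified the value of a regime among always-survivors under additional assumptions. Shahn (2026) bounded a different cross-world quantity, the value of an oracle strategy.

The closest general theory is that of Kaido and Ponomarev (2025). They derive inequalities from sets of mutually incompatible observations, and part (b) of Theorem 1 has their form. They prove sharpness under a regularity condition related to perfect graphs (Chvátal, 1975). The condition holds with a binary input, so the equivalence of (a) and (b) below is essentially known for $K=1$. With more inputs, such inequalities can fail to characterize an exclusion restriction (Bonet, 2001). Our contribution is to prove that they suffice for truncation by death for every $K$, and to reduce them to a recursion.

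### 3.3 The feasible g-null hypothesis

Call a patient *unaffected* if, for all $\bar a$ and $\bar a'$,
$$Y(t;\bar a)=Y(t;\bar a')\qquad\text{for every }t<\min\{\zeta(\bar a),\zeta(\bar a')\}.$$
The *feasible g-null hypothesis* states that almost every patient is unaffected. It leaves effects on death and on covariates unrestricted. For resistant infection, it implies that the FICE between any two sequences is zero whenever it is defined.

We also allow, but do not require, a short-term version of ios-ORP. Fix constants $e_k\in[0,\infty]$ such that, for $t<e_k$, the history $H_{k+1}$ determines whether $\zeta>t$ and, if so, the value of $Y(t)$. With scheduled decisions, $e_k$ can be any time up to the next decision.

**Assumption 2 (short-term order preservation).** If $\bar a$ and $\bar a'$ first differ at decision $k$, with $a_k=0$ and $a'_k=1$, then $\zeta(\bar a')\ge\min\{\zeta(\bar a),e_k\}$ almost surely.

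Taking every $e_k=0$ removes the assumption. For $K=1$ and $e_1=\infty$, it is ios-ORP at every time.

### 3.4 Comparison with regime-specific estimands

Consider two trials with two decisions each. All events occur after the second decision, at times $t_0<\dots<t_4<1$. In both trials, $A_1=0$ leads to infection at $t_1$ with probability $1/4$, and otherwise to death at $t_0$. After $A_1=1$, a marker $L_2$ equals 1 or 2 with equal probability. The outcomes are then as follows, with alternatives in a cell equally likely.

| | Trial I | Trial II |
|---|---|---|
| $L_2=1$ | infection at $t_{3+A_2}$, or death at $t_0$ | infection at $t_{3+A_2}$, or death at $t_2$ |
| $L_2=2$ | death at $t_2$ | death at $t_0$, or death at $t_2$ |

Infected patients survive the year. Under every static or dynamic regime, the two trials have the same joint law of infection and death times.

Trial II is compatible with the null. Take four equal groups with fixed latent infection times $t_3,t_4,t_1,\infty$, and give the first two $L_2=1$. Under $A_1=1$, the third group dies at $t_0$ and all other deaths occur at $t_2$. Under $A_1=0$, only the third group survives past $t_0$.

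In Trial I, consider the following four events:

- infection at $t_1$ under $(0,0)$;
- infection at $t_3$ under $(1,0)$;
- infection at $t_4$ under $(1,1)$;
- $L_2=2$ under $a_1=1$.

Their probabilities sum to $5/4$. An unaffected patient belongs to at most one of them, and any patient belongs to at most three. Hence at least one patient in eight is affected. No functional of the regime-specific laws of infection and death distinguishes these trials.

## 4 Identification

### 4.1 The g-null theorem

Two records *conflict* if at least one of the following holds.

- **(C1)** For some $j$, they have the same $a_1,\dots,a_{j-1}$ but different values of $L_j$.
- **(C2)** Their outcomes differ at a time preceding both truncation times.
- **(C3)** Their treatments first differ at decision $k$, and the record with $a_k=1$ is truncated strictly before both $e_k$ and the truncation time of the other record.

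A *conflict set* is a measurable set of records in which every two distinct members conflict.

To define the recursion, fix a countable family of Borel sets $B$ that separates outcome values. Enumerate the questions "is $Y(t)\in B$?" for rational $t\ge0$. At *level $m$*, arrange the first $m$ questions in time order. A record answers those with $t<\zeta$, and its answers form a binary string $Z$ of length at most $m$. Write $v\preceq Z$ if $v$ is a prefix of $Z$, and $\varnothing$ for the empty string. Let $m_k$ be the number of these questions with $t<e_k$.

For strings $v$ of length $|v|\le m$, define
$$
\begin{aligned}
w_{K+1}(O,v)&=1\{v\preceq Z\},\\
u_k(h,a,v)&=E\big[w_{k+1}(H_{k+1},v)\mid H_k=h,\ A_k=a\big],\\
w_k(h,v)&=\max\big\{u_k(h,0,v),\ u_k(h,1,v),\ w_k(h,v0)+w_k(h,v1)\big\}.
\end{aligned}\tag{1}
$$
The recursion runs backward in $k$ and from longer to shorter strings. Strings longer than $m$ have value zero. Put $V_m=E[w_1(H_1,\varnothing)]$, which is at least one.

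Under the null, $w_k(h,v)$ is a proportion of the patients with history $h$ whose outcome must begin with $v$. Either treatment can reveal such patients. Their proportion must also cover those required for the two continuations of $v$.

**Theorem 1.** *For an observed law satisfying positivity, the following are equivalent.*

*(a) The law is generated by potential records satisfying Assumptions 1 and 2 and the feasible g-null hypothesis.*

*(b) $E[1\{O\in C\}/\Pi]\le1$ for every conflict set $C$.*

*(c) At every level $m$, for every $k\le K$ and $|v|\le m_k$,*
$$w_k(H_k,v)\le\Pr(v\preceq Z\mid H_k,A_k=1)\quad\text{almost surely.}\tag{2}$$

*If every $e_k=0$, then (c) reduces to $V_m=1$ for all $m$, and (a)–(c) are also equivalent to:*

*(d) On an extension of the probability space there is a path $Y^*$ such that $Y(t)=Y^*(t)$ for all $t<\zeta$, and $A_k\perp Y^*\mid H_k$ for every $k$.*

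We call $Y^*$ a *latent path*. Without truncation, $Y^*=Y$ and (d) is Robins's condition. With truncation, the equivalence shows that postulating an unaffected outcome after death has the same testable content as the principal-stratum hypothesis, which never refers to such an outcome.

For a single infection, use the questions "is $Y(r_j)=1$?" with $r_1<\dots<r_m$. Let $I_1=[0,r_1]$ and $I_j=(r_{j-1},r_j]$. Only $f_k(j)=w_k(H_k,0^{j-1}1)$ and $s_k(j)=w_k(H_k,0^j)$ are needed, and (1) becomes
$$
\begin{aligned}
f_k(j)&=\max_aE[f_{k+1}(j)\mid H_k,A_k=a],\\
s_k(j)&=\max\Big\{\max_aE[s_{k+1}(j)\mid H_k,A_k=a],\ f_k(j+1)+s_k(j+1)\Big\}.
\end{aligned}\tag{3}
$$
Here $f_{K+1}(j)=1\{T_1\in I_j\}$, $s_{K+1}(j)=1\{T_1>r_j,\zeta>r_j\}$ and $s_{K+1}(0)=1$. Thus all $2^K$ sequences are compared through $O(Km)$ conditional expectations.

### 4.2 A single prescription

Let $K=1$. Given $L_1$ and $A_1=a$, let $F_a$ be the sub-distribution of the infection time on $[0,1]$, and let $G_a(r)$ be the probability of infection-free death by $r$. Put $S_a(r)=1-F_a([0,r])-G_a(r)$.

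**Proposition 1.** *Under Assumption 1, the observed law is compatible with the null if and only if, for almost every $L_1$,*
$$F_a(B)-F_{1-a}(B)\le G_{1-a}(r)\quad\text{for }a=0,1,\ r\le1\text{ and Borel }B\subseteq[0,r].\tag{4}$$
*If ios-ORP is imposed at every time, the condition becomes $F_0\le F_1$ as measures and $S_0\le S_1$ on $[0,1]$.*

The FICE bounds of Zehavi et al. (2025, Proposition A1), which assume no order preservation, exclude zero when the covariate average of (4) fails for $r=1$ and $B=[0,t]$. Proposition 1 shows that comparisons of this type exhaust the evidence from one prescription, once $B$, $r$ and the covariate stratum are allowed to vary.

### 4.3 Structural nested failure time models

From here to the end of Section 4, order preservation is not assumed. For a law $\mu$ on outcome paths, let $\mu(v)$ be the probability that the answers to all $m$ questions begin with $v$.

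**Theorem 2.** *Under positivity, a latent path with law $\mu$ exists if and only if*
$$E[w_1(H_1,v)]\le\mu(v)\quad\text{for every level }m\text{ and string }v.\tag{5}$$

This extends the competing-risks bounds of Peterson (1976) to sequential studies, and it can be used to measure an effect. Let $x(s)$ be a known bounded exposure process determined by the record, such as an indicator of Watch use in the preceding 90 days. Put $U_\psi(t)=\int_0^t\exp\{\psi x(s)\}\,ds$. Following Robins (1992), suppose there is a baseline infection time $T^*\in[0,\infty]$ with $A_k\perp T^*\mid H_k$ for all $k$, and
$$T^*=U_\psi(T_1)\ \text{ if infection is observed},\qquad T^*\ge U_\psi(\min\{T_2,1\})\ \text{ otherwise}.\tag{6}$$

Standard g-estimation needs a further assumption on death. To avoid one, transform the outcome. For infected patients take $Y^\psi(t)=1\{t\ge U_\psi(T_1)\}$ and $\zeta^\psi=\infty$. For the others take $Y^\psi=0$ and $\zeta^\psi=U_\psi(\min\{T_2,1\})$.

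**Corollary 1.** *Under positivity and model (6), with death unrestricted, the sharp identified set for $\psi$ consists of the values for which $(Y^\psi,\zeta^\psi)$ gives $V_m=1$ for all $m$. For each such $\psi$, the possible laws of $T^*$ are exactly those for which the path $1\{t\ge T^*\}$ satisfies (5).*

### 4.4 The proportion of affected patients

The size of an effect can also be bounded without a structural model. Let $q$ be a measurable function from records to $[0,1]$. Run (1) from the initial value $q(O)1\{v\preceq Z\}$, and denote the results by $w_k^q$ and $u_k^q$. Call $q$ *admissible at level $m$* if, for all $k\le K$,
$$u_k^q(H_k,0,\varnothing)=u_k^q(H_k,1,\varnothing)=w_k^q(H_k,\varnothing)\quad\text{almost surely.}\tag{7}$$
Let $M_m$ be the supremum of $E[w_1^q(H_1,\varnothing)]$ over admissible $q$.

**Theorem 3.** *Among all populations that satisfy Assumption 1 and generate the observed law, the smallest proportion of affected patients is $1-\inf_mM_m$, and it is attained. If $O$ takes finitely many values, $M_m$ is the value of a linear program with one variable for each pair consisting of a history and a prefix of a possible answer string.*

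In comparison, the response-type linear program of Balke and Pearl (1997) has one variable for each possible family $\{O(\bar a)\}$. The number of such families can be doubly exponential in $K$.

### 4.5 Sensitivity analysis

Unrestricted death may be too pessimistic. Suppose time is discrete, with one decision on each day $k$. A day without a real decision is represented by a coin that has no effect. After $A_k$, a patient not yet truncated is truncated, with $\zeta=k$, with observed probability $d_k=d_k(H_k,A_k)<1$. Nothing further is recorded for that patient. Otherwise $L_{k+1}$ records $Y(k)$. The value $Y(0)$ is part of $L_1$, and the path changes only on days $1,\dots,K$.

Let $\varepsilon\in[0,1]$, possibly a function of $L_1$. The *$\varepsilon$-null* states that a latent path exists and that, among patients not yet truncated,
$$\Pr(\zeta=k\mid H_k,A_k,Y^*)\ge(1-\varepsilon)d_k .$$
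Thus at most a fraction $\varepsilon$ of the death hazard depends on the latent outcome. Bonvini and Kennedy (2022) use a parameter of this mixture type for confounding.

**Proposition 2.** *In this discrete-time setting, under positivity, the observed law is compatible with the $\varepsilon$-null if and only if $V_m=1$ for all $m$ after each $d_k$ is replaced by*
$$\frac{\varepsilon d_k}{1-(1-\varepsilon)d_k},$$
*with all other observed conditional laws unchanged.*

At $\varepsilon=0$ this is the classical g-null condition with ignorable death. At $\varepsilon=1$ it is Theorem 1.

A frailty model gives a scale for $\varepsilon$. Let $\gamma$ be Gamma distributed with mean one and variance $\theta$, independent of $L_1$. On day $k$, a living uninfected patient dies with probability $1-e^{-\gamma b_k}$, and otherwise is infected with probability $1-e^{-\gamma c_k}$. There are no other time-varying covariates, and treatment depends only on the recorded history.

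**Proposition 3.** *In this model, let $b_k$ depend arbitrarily on $L_1$ and the treatments so far, and let $c_k$ depend only on $L_1$. Then the $\varepsilon$-null holds with $\varepsilon=\theta\Lambda/(1+\theta\Lambda)$, where $\Lambda=\sum_kc_k$.*

## 5 Testing

Suppose the treatment probabilities are known and $\Pi\ge\eta>0$, as in a sequentially randomized trial. Put $\hat\nu(C)=n^{-1}\sum_{i=1}^n1\{O_i\in C\}/\Pi_i$.

**Proposition 4.** *There are conflict sets $C_1,C_2,\dots$, not depending on the observed law, with the following property. Reject the null if, for some $j$,*
$$\hat\nu(C_j)>1+\frac1\eta\sqrt{\frac{\log\{j(j+1)/\alpha\}}{2n}}.$$
*Under Assumptions 1 and 2, this test has level $\alpha$ for every $n$. Its power tends to one at every law violating Theorem 1(c). At any other law, no level-$\alpha$ test has power above $\alpha$.*

In practice, one can fit (1) on part of the sample and test the resulting conflict set on the rest. Appendix B shows that any choice among the terms of the maxima defines a conflict set. Misspecified regressions can therefore reduce power, but cannot invalidate the test.

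## 6 Application to the motivating example

We use only the published counts of Section 2, and ignore covariates, censoring and sampling error. The calculations illustrate the results and are not a reanalysis.

The Watch arm has more infections than the Access arm (413 against 288), and also more infection-free survivors (3,114 against 3,109). The one-year counts are therefore compatible with the null, even under ios-ORP. That explanation requires 125 of the 130 patients saved from infection-free death to acquire a resistant infection.

Now suppose the daily probabilities of infection and of infection-free death, $\lambda_a$ and $\delta_a$, are constant among patients at risk in arm $a$. The counts give
$$(\lambda_0,\delta_0)=(2.19,\,5.67)\times10^{-4},\qquad(\lambda_1,\delta_1)=(3.14,\,4.68)\times10^{-4}.$$
After the replacement in Proposition 2, let $\lambda$ be the larger of the two daily infection probabilities. Let $s$ be the larger of the two probabilities of remaining at risk. By (3), compatibility requires $\lambda+s\le1$. This also suffices, because then $\sum_{i<j}s^i\lambda+s^j\le1$ for every $j$.

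The resulting threshold is $\varepsilon\approx(\lambda_1-\lambda_0)/\delta_0\approx0.17$. For comparison, the published Access frailty variance $\theta=1.78$, with $\Lambda=0.1$, gives $\varepsilon\approx0.15$ in Proposition 3. The selection needed to explain the counts is of about the size that this calibration permits.

## 7 Discussion

Theorem 1 determines exactly when a sequential study with finitely many decisions refutes the claim that treatment changes the non-terminal outcome only through truncation. Time-varying covariates play a role in it beyond the control of confounding. They show that patients revealed by different regimes must be different people.

The result depends on truncation being permanent. Suppose instead that there are two binary cultures and either may be missed. After $A_1=0$, half of the patients carry a marker. For them, $A_2$ determines which culture is taken, and it is positive. The other half give no culture. After $A_1=1$, one culture is taken before the second decision, each with probability $1/2$, and it is negative. The null fails, because half of the patients must have two positive cultures while everyone has a negative one. Yet every record has $\nu$-measure $1/2$ and no three conflict pairwise, so the analogue of (b) holds.

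Several questions remain. Our order-preservation assumption ends at the next decision, and longer-lasting restrictions are not covered. The hypothesis concerns the existence of an effect and not its direction. The test is consistent but not claimed to be efficient, and we have not treated estimated treatment probabilities.

# Appendix

Fix regular conditional laws $\kappa_k(dl\mid h,a)$ of $L_{k+1}$ given $H_k=h$ and $A_k=a$. We use them to define (1) at every history.

## A Lemmas for the construction

Fix a level $m$. A *tail function* is a function $f\ge0$ on strings with $f(\varnothing)\le1$ and $f(v)\ge f(v0)+f(v1)$. It defines the law of a random *label*, which is either a string or an extra symbol $\dagger$:
$$p_f(v)=f(v)-f(v0)-f(v1),\qquad p_f(\dagger)=1-f(\varnothing).$$
The label is a string extending $v$ with probability $f(v)$. The map $f\mapsto p_f$ is affine.

The last line of (1) is the least upper bound operation for such functions on a tree, which is known in domain theory (Jung and Tix, 1998). The first lemma is a case of the coupling theorem of Strassen (1965). We give an explicit coupling because we need measurability.

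**Lemma A1.** *Let $g\le f$ be tail functions with $g(\varnothing)=f(\varnothing)$. There is a random operation, measurable in $(f,g)$, that fixes $\dagger$, replaces each string by one of its prefixes, and carries $p_f$ to $p_g$.*

*Proof.* At a string $v$, delete the last symbol with probability
$$\frac{f(v)-g(v)}{f(v)-g(v0)-g(v1)},$$
where $0/0=0$, and otherwise stop. Repeat until stopping. The ratio lies in $[0,1]$ and is zero at $\varnothing$.

We claim that the probability of deleting at $v$ is $f(v)-g(v)$. If this holds for longer strings, the probability of visiting $v$ is
$$p_f(v)+\sum_{i=0,1}\{f(vi)-g(vi)\}=f(v)-g(v0)-g(v1).$$
The claim at $v$ follows. The probability of stopping at $v$ is the remainder, which is $p_g(v)$. ∎

**Lemma A2.** *Let $q$ be admissible at level $m$. There are records $O(\bar a)$ with laws $P_{\bar a}$, and labels $R_k(\bar a)$ for $k\le K+1$, with the following properties.*

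1. *$H_k(\bar a)$ and $R_k(\bar a)$ depend on $\bar a$ only through $a_1,\dots,a_{k-1}$.*
2. *Given $H_k(\bar a)$, the label $R_k(\bar a)$ has tail function $w^q_k(H_k(\bar a),\cdot)$.*
3. *On $\{R_1\ne\dagger\}$, almost surely $Z(\bar a)\preceq R_k(\bar a)\preceq R_1$ for all $k$ and $\bar a$.*

*Proof.* By (7) and backward induction, $w_k^q(H_k,\varnothing)\le1$ almost surely. Hence, outside a $\nu$-null set, $f=w_k^q(h,\cdot)$ and $g=u_k^q(h,a,\cdot)$ satisfy the hypotheses of Lemma A1.

Draw $H_1$ from its observed law, and then $R_1$ as in property 2. Suppose $H_k=h$ and $R_k$ have been constructed for some $a_1,\dots,a_{k-1}$. For each $a\in\{0,1\}$, apply Lemma A1 to $R_k$, and call the result $R_{k+1}$. Given $H_k=h$, it has law $p_g$.

Write $f_l=w_{k+1}^q((h,a,l),\cdot)$. By (1), $p_g=\int p_{f_l}\,\kappa_k(dl\mid h,a)$. We can therefore draw $L_{k+1}$ from the probability measure
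$$\frac{p_{f_l}(R_{k+1})}{p_g(R_{k+1})}\,\kappa_k(dl\mid h,a).$$
Given $H_k=h$, the pair $(L_{k+1},R_{k+1})$ then has law $\kappa_k(dl\mid h,a)\,p_{f_l}(\cdot)$. So $L_{k+1}$ has the conditional law required by the g-formula, and property 2 holds at $k+1$.

At the last step, property 2 says that $R_{K+1}(\bar a)$ is $Z(\bar a)$ or $\dagger$. Labels are only shortened, and $\dagger$ is never created. This gives property 3. ∎

**Lemma A3.** *Let $Q_m$ be probability measures with common marginals on a finite product of standard Borel spaces. Let $N_1,N_2,\dots$ be finite unions of measurable rectangles. There are a probability measure $Q$ with the same marginals and a subsequence along which $Q_m(N_j)\to Q(N_j)$ for every $j$.*

*Proof.* In each factor, choose a countable family of Borel sets that separates points and contains all the sides of the rectangles. Its indicators define a Borel injection into $\{0,1\}^{\mathbb N}$. A Borel injection between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A).

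The images of the $Q_m$ live on a compact metric space, so a subsequence converges weakly. The limit has the same marginals. It is therefore carried by the product of the images, and pulls back to a measure $Q$. Each $N_j$ is the preimage of a set that is both open and closed, so its probabilities converge. ∎

Let $N_m$ be the event that two potential records answer one of the first $m$ questions differently. Let $N'_m$ be the event that two records first differ in treatment at some $k$, and that one of these questions with $t<e_k$ is answered only by the record with $a_k=0$. Both events are finite unions of rectangles and increase with $m$.

By right-continuity and the density of the rationals, $\bigcup_mN_m$ is the event of a (C2) conflict and $\bigcup_mN'_m$ is the event of a (C3) conflict. The event of a (C1) conflict is also a countable union of rectangles.

## B Proof of Theorem 1

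**(a) implies (b).** Almost surely, no two potential records of a patient conflict. At most one of them therefore lies in $C$, and $\nu(C)=E\sum_{\bar a}1\{O(\bar a)\in C\}\le1$.

**(b) implies (c).** Fix $m$. A *selector* is a measurable choice $\sigma_k(h,v)\in\{0,1,*\}$ for each $k$ and $v$, with $*$ allowed only if $|v|<m$. Define sets of records by $D_{K+1}(v)=\{v\preceq Z\}$ and
$$D_k(v)=\big[\{\sigma_k(H_k,v)=A_k\}\cap D_{k+1}(v)\big]\cup\big[\{\sigma_k(H_k,v)=*\}\cap\{D_k(v0)\cup D_k(v1)\}\big].$$
Every member of $D_k(v)$ has $v\preceq Z$.

We claim that two distinct members of $D_k(v)$ with the same $H_k$ conflict. We use induction in the order of (1). The claim is vacuous at $K+1$.

- If the selector is a treatment, both records have that treatment. Either their values of $L_{k+1}$ differ, which is (C1), or the claim at $k+1$ applies.
- If the selector is $*$, either both records lie in the same $D_k(vi)$ and the claim there applies, or their answers extend $v0$ and $v1$, which is (C2).

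Now fix $k$ and $|v|\le m_k$. Let $B$ be a measurable set of values of $H_k$ that share the treatments $a_1,\dots,a_{k-1}$. Put $\bar a^*=(a_1,\dots,a_{k-1},1,\dots,1)$ and $C=C'\cup C''$, where
$$C'=\{H_k\in B\}\cap D_k(v),\qquad C''=\{\bar A=\bar a^*\}\setminus\{H_k\in B,\ v\preceq Z\}.\tag{8}$$
These two sets are disjoint. We check that $C$ is a conflict set.

Members with different $H_k$ satisfy (C1), as do two distinct members of $C''$. Two members of $C'$ with the same $H_k$ conflict by the claim. It remains to consider $o'\in C'$ and $o''\in C''$ with the same $H_k$. Then $v\preceq Z(o')$ and $v\not\preceq Z(o'')$.

- If $o'$ has $a_k=1$, the two values of $L_{k+1}$ differ, since $H_{k+1}$ determines whether $v\preceq Z$. This is (C1).
- If $o'$ has $a_k=0$, then either $Z(o'')$ disagrees with $v$ in some position, which is (C2), or it is a proper prefix of $v$. In the latter case, a question with $t<e_k$ is answered only by $o'$, which is (C3).

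So far the selector was arbitrary. Now let it choose the first maximizing term in (1). Let $\nu_h$ be the sum, over $a_k,\dots,a_K$, of the g-formula laws started at $H_k=h$. The same induction gives $\nu_h(D_k(v))=w_k(h,v)$. Indeed, selecting a treatment integrates the identity at $k+1$ against $\kappa_k$, and selecting $*$ adds the measures of two disjoint sets. Therefore
$$\nu(C)=1+\int_{\{H_k\in B\}}\big\{w_k(H_k,v)-\Pr(v\preceq Z\mid H_k,A_k=1)\big\}\,dP_{\bar a^*}.$$
If (2) fails with positive probability, some choice of earlier treatments and of $B$ makes $\nu(C)>1$.

**(c) implies (a).** Fix $m$. We always have $w_k(h,\varnothing)\ge u_k(h,a,\varnothing)\ge1$. By (2) with $v=\varnothing$, both equal one almost surely, so $q\equiv1$ is admissible. Apply Lemma A2, and let $Q_m$ be the joint law of the records.

No (C1) conflict occurs under $Q_m$. Also, $R_1\ne\dagger$ almost surely, and all answer strings are prefixes of $R_1$. Hence $Q_m(N_m)=0$.

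Let $\bar a$ and $\bar a'$ first differ at $k$, with $a_k=0$ and $a'_k=1$. They share $H_k$ and $R_k$. For $|v|\le m_k$,
$$\{v\preceq Z(\bar a')\}\subseteq\{v\preceq R_k\}.$$
Given $H_k$, these events have probabilities $\Pr(v\preceq Z\mid H_k,A_k=1)$ and $w_k(H_k,v)$. By (2), they coincide almost surely. Every prefix of $Z(\bar a)$ of length at most $m_k$ is a prefix of $R_k$, and so is a prefix of $Z(\bar a')$. Hence $Q_m(N'_m)=0$.

Apply Lemma A3 to the events $N_j$ and $N'_j$ and to the rectangles making up (C1). We obtain a law $Q$ with marginals $P_{\bar a}$ under which no conflict occurs.

Draw the potential records from $Q$. Then draw each $A_k$, using independent randomness, with its observed conditional probability at the history reached so far. Set $O=O(\bar A)$. The law of $O$ is $\Pi\,d\nu$, which is the observed law. Given $H_k$, the treatment $A_k$ is independent of the whole family of potential records. This proves (a).

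**The case in which every $e_k=0$.** Condition (c) now says that $w_k(H_k,\varnothing)=1$ almost surely for all $k$, which implies $V_m=1$. Conversely, $V_m=1$ gives this equality at $k=1$. It passes from $k$ to $k+1$ because $w_k(h,\varnothing)\ge u_k(h,a,\varnothing)$ for both $a$, and $w_{k+1}(\cdot,\varnothing)\ge1$.

If (c) holds, use the population just constructed. Let $Y^*$ be the path of the first $\bar a$ that maximizes $\zeta(\bar a)$. It satisfies (d).

Finally, assume (d), and let $Z^*$ be the answers of $Y^*$ to all $m$ questions. We claim that
$$w_k(H_k,v)\le\Pr(v\preceq Z^*\mid H_k)\quad\text{almost surely.}\tag{9}$$
This holds at $K+1$ because $Z\preceq Z^*$. If it holds at $k+1$, conditional independence and positivity give $u_k(H_k,a,v)\le\Pr(v\preceq Z^*\mid H_k)$ for both $a$. For $|v|<m$, the right side is the sum of its values at $v0$ and $v1$. Induction from longer to shorter strings now gives (9). Taking $v=\varnothing$ proves (c). ∎

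## C Proofs of the remaining results

### Proof of Proposition 1

Unrolling (3) gives
$$w_1(H_1,\varnothing)=\max\Big[1,\ \max_{j\le m}\Big\{\sum_{i\le j}\max_aF_a(I_i)+\max_aS_a(r_j)\Big\}\Big].$$
By the definition of $S_a$, this equals one exactly when
$$\sum_{i\le j}\{F_a(I_i)-F_{1-a}(I_i)\}^+\le G_{1-a}(r_j)\quad\text{for all }a\text{ and }j.$$
Fix a rational $r=r_j$ and let $m\to\infty$. The partitions generate the Borel sets of $[0,r]$, so the left side increases to $\sup_{B\subseteq[0,r]}\{F_a(B)-F_{1-a}(B)\}$. Both sides are right-continuous in $r$, which gives (4).

If $e_1=\infty$, condition (2) says that $w_1(H_1,v)\le u_1(H_1,1,v)$ for every $v$. Since $u_1(H_1,1,\cdot)$ is a tail function, this is equivalent to $u_1(H_1,0,\cdot)\le u_1(H_1,1,\cdot)$. That is, $F_0(I_i)\le F_1(I_i)$ and $S_0(r_j)\le S_1(r_j)$ at every level. ∎

### Proof of Theorem 2 and Corollary 1

Necessity follows by taking expectations in (9) at $k=1$.

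For sufficiency, precede the study by a fair coin $A_0$, with no baseline covariates. If $A_0=0$, run the original study. If $A_0=1$, record a complete path drawn from $\mu$, set $\zeta=\infty$, and let later decisions be coins with no effect. At the new first decision,
$$u_0(0,v)=E[w_1(H_1,v)]\le\mu(v)=u_0(1,v).$$
Since $\mu(v)=\mu(v0)+\mu(v1)$ for $|v|<m$, the recursion gives $w_0(v)=\mu(v)$. In particular $w_0(\varnothing)=1$.

Theorem 1 supplies unaffected potential records for the enlarged study. Let $Y^*$ be the path under $A_0=1$. It has law $\mu$ and agrees with every potential outcome of the original study until truncation. Assigning treatments as in Appendix B makes it a latent path.

For the corollary, model (6) says exactly that $1\{t\ge T^*\}$ is a latent path for $(Y^\psi,\zeta^\psi)$. The latent path constructed in Appendix B is one of the potential paths, so it has this form. Theorems 1 and 2 give the two assertions. ∎

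### Proof of Theorem 3

Take any population satisfying Assumption 1, and let $U$ be the event of being unaffected. On $U$, let $Z^*$ be the answers to all $m$ questions of a potential path with the largest truncation time. For a record $o$ with treatments $\bar a$, put $q(o)=\Pr(U\mid O(\bar a)=o)$. We claim that, for every $\bar a$,
$$w_k^q(H_k(\bar a),v)\le\Pr(U,\ v\preceq Z^*\mid H_k(\bar a))\quad\text{almost surely},$$
with equality at $v=\varnothing$.

This holds at $K+1$. Suppose it holds at $k+1$. The variable $H_k(\bar a)$ does not depend on $a_k$. Conditioning on it therefore gives the same bound, with equality at $\varnothing$, for $u_k^q(H_k(\bar a),a,v)$ and both $a$. The bound is additive over $v0$ and $v1$, so it passes to $w^q_k$. Equality at $\varnothing$ follows from $w_k^q\ge u_k^q$. Thus $q$ is admissible, and $\Pr(U)\le M_m$ for every $m$.

Conversely, put $M=\inf_mM_m$. At level $m$, choose an admissible $q$ with value at least $M-1/m$. Lemma A2 gives a law $Q_m$ with no (C1) conflict and
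$$Q_m(N_m)\le\Pr(R_1=\dagger)\le1-M+1/m.$$
Since the $N_j$ increase, Lemma A3 gives a law $Q$ with no (C1) conflict and $Q(N_j)\le1-M$ for all $j$. The proportion affected under $Q$ is therefore at most $1-M$. Assigning treatments as in Appendix B completes the construction.

For finitely many records, treat the values $w_k(h,v)$ as variables, and write $q(o)=w_{K+1}(o,\varnothing)\in[0,1]$. Keep the initial condition and the linear definition of $u_k$. Replace each maximum by three lower bounds, impose (7), and maximize $E[w_1(H_1,\varnothing)]$. Strings that are not prefixes of a possible answer string are given the value zero.

Every admissible $q$ gives a feasible point of this linear program. Conversely, a feasible $w$ dominates $w^q$. Backward induction using (7) then shows that they agree at $\varnothing$, so $q$ is admissible with the same value. ∎

### Proof of Proposition 2

Put $p_k=(1-\varepsilon)d_k<1$. Take a joint law of $(Y^*,O)$ satisfying the $\varepsilon$-null. Let $d_k^*$ be the truncation probability given $(H_k,A_k,Y^*)$. Generate a new law by replacing $d_k^*$ with $(d_k^*-p_k)/(1-p_k)\in[0,1]$. Keep the law of $(Y^*,L_1)$, and every other conditional law given $Y^*$ and the past.

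The probability of escaping truncation on day $k$ is multiplied by $(1-p_k)^{-1}$, which does not involve $Y^*$. By induction, the conditional law of $Y^*$ given any untruncated history is unchanged. All observed conditional laws are therefore unchanged, except that $d_k$ becomes $(d_k-p_k)/(1-p_k)$. This is the stated replacement. The path $Y^*$ remains a latent path, so Theorem 1 gives $V_m=1$ for the modified law.

Conversely, if $V_m=1$ for all $m$ under the modified law, Theorem 1 supplies a latent path for it. Replace its conditional truncation probabilities $d_k^*$ by $p_k+(1-p_k)d_k^*$. The same argument recovers the observed law, and the new probabilities are at least $p_k$. ∎

### Proof of Proposition 3

Condition on $L_1$. Given $\gamma$, draw a latent infection day using the probabilities $1-e^{-\gamma c_k}$, independently of the draws for death. It defines a latent path $Y^*$.

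Fix an at-risk history on day $k$, and put $\beta=\sum_{j<k}b_j$. Let $\Gamma$ be Gamma distributed with shape $1/\theta$ and rate $1/\theta+\beta$. Given the history, $\gamma$ has the same shape and a rate at least as large. Hence $d_k\le E(1-e^{-\Gamma b_k})$.

Given also $Y^*$, the density of $\gamma$ is proportional to the density of $\Gamma$ times $\ell(\gamma)$, the probability of the latent infection day given $\gamma$. For every possible day, and for no infection, $\ell(\gamma)e^{\gamma\Lambda}$ is nondecreasing. Thus $\gamma$ is stochastically at least $\rho\Gamma$, where
$$\rho=\frac{1+\theta\beta}{1+\theta\beta+\theta\Lambda}\ge\frac1{1+\theta\Lambda}=1-\varepsilon.$$
By concavity, $1-e^{-\rho x}\ge\rho(1-e^{-x})$ for $x\ge0$. The truncation probability given $Y^*$ is therefore at least $\rho E(1-e^{-\Gamma b_k})\ge(1-\varepsilon)d_k$. After infection, $d_k=0$ and there is nothing to prove. ∎

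### Proof of Proposition 4

Fix a countable generating algebra on each history space. Enumerate the sets (8) over all $m$, $k$ and $v$, using only sets $B$ and selectors whose level sets belong to these algebras. By Appendix B, they are all conflict sets.

Under the null, $1\{O\in C_j\}/\Pi$ lies in $[0,1/\eta]$ and has mean at most one. By Hoeffding's inequality, the $j$th comparison rejects with probability at most $\alpha/\{j(j+1)\}$. These probabilities sum to $\alpha$.

If (c) fails, some set $C$ of the form (8) has $\nu(C)>1$. Approximate $B$ and the finitely many level sets of its selector, in $\nu$-measure, by members of the algebras. Membership in $C$ changes only at records where the selector or the indicator of $B$ changes. Hence $\nu(C_j)>1$ for some $j$, and the law of large numbers gives consistency.

If (c) holds, Theorem 1 provides a null population with the same observed law. Any level-$\alpha$ test then rejects with probability at most $\alpha$. ∎
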